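# A sharp snapshot count for one-parameter POD reduced order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many snapshots, placed before the problem is known, proper orthogonal decomposition (POD) needs to find a nearly best $k$-dimensional subspace for every problem in a class. The class consists of the symmetric systems $(A_0+yA_1)x(y)=b$, $y\in[-1,1]$, with $A_0$ positive definite and $0\preceq A_1\preceq(1-r)A_0$. To leading order the answer is $\theta k$, where
$$\theta=1+\frac1{2\pi}\log\frac{2-r}{r}.$$
For fixed $r,\varepsilon$ and large $k$, a suitable choice of $(1+\varepsilon)\theta k$ points and weights makes the mean-square projection error optimal up to a factor $1+e^{-ck}$. For any $(1-\varepsilon)\theta k$ points there is a problem on which POD misses the optimum by a factor $e^{ck}$, whatever the weights. For Gauss–Legendre points the threshold is $k\sqrt{(2-r)/r}$. We also give explicit sets of $N>\theta(k+\frac12)$ points on which a multiple of the first discarded singular value bounds the error over the whole interval, with no additive term.

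## 1 Introduction

A reduced order model for a parametric partial differential equation replaces a large finite element system by its Galerkin projection to a small subspace. In POD, one computes $N$ full solutions, the snapshots, and keeps their $k$ leading singular vectors. The snapshots are expensive, and their parameter values are usually fixed in advance. The discarded singular values then serve as an error indicator, although they only measure the error at the snapshots.

We consider the one-parameter coercive problem of Hannukainen and Toresen [11]. They bound the POD error over the parameter interval by a sum of two terms. One is a multiple of the first discarded singular value $\sigma_{k+1}$. The other is a polynomial approximation error, which can be arbitrarily larger than the error of the best $k$-dimensional subspace. This suggests a question. *How many a priori snapshots are needed before the second term can be dropped, so that POD competes with the best subspace for each individual problem?*

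This article determines that number to leading order. Let $r\in(0,1)$ be the coercivity constant, and set
$$\kappa=\sqrt{\frac{2-r}{r}},\qquad \ell=\log\kappa,\qquad \theta=1+\frac{\ell}{\pi}.$$
The results are as follows.

1. For $N>\theta(k+\frac12)$ explicit points, the energy error of any Galerkin model of dimension at most $k$ is bounded on $[-1,1]$ by $S=1/\cos\frac{\pi\theta(2k+1)}{4N}$ times its largest value at the points. With unit weights, the POD error is at most $\kappa S\sigma_{k+1}$ (Theorem 5.1, Corollary 5.1).
2. For $N\ge(1+\varepsilon)\theta(k+1)$ suitable points and weights, the mean-square projection error of POD, the discarded energy and the optimal mean-square error agree up to a relative error that is exponentially small as $k\to\infty$ (Theorem 5.2).
3. For any $N\le(1-\varepsilon)\theta k$ points, rank-$k$ POD is exponentially suboptimal on some problem, even with weights adapted to that problem (Theorem 5.3).
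4. For Gauss–Legendre points the critical ratio $N/k$ is $\kappa$. For equidistant points no fixed ratio is enough (Corollary 5.2).

For $r=10^{-4}$, for example, well placed points need about $2.58$ snapshots per basis vector, and Gauss–Legendre points need about $141$.

The upper bounds come from the structure of the error. The solution map may have arbitrarily many poles, but the error of a $k$-dimensional subspace is built from rational functions of degree $O(k)$. Their poles are unknown, so the snapshots must resolve all admissible poles at once. The constant $\theta$ is the mass of the upper envelope of the corresponding harmonic measures.

The closest earlier idea is the universal sampling method of Avron et al. [1] for signal reconstruction. It also reduces a problem to sparse functions and samples from an envelope, using random points and a logarithmic oversampling factor. Earlier a priori snapshot sets for our problem are designed to reduce the worst error over the whole class. We know of no previous determination of the oversampling needed for optimality on each problem.

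Section 2 states the model problem, and Section 3 reviews subspace methods and earlier estimates. Section 4 proves sampling inequalities for rational functions, independently of the reduced order setting. Section 5 contains the main results, and Section 6 discusses their scope.

## 2 Model problem

Fix $0<r<1$. A *model problem* is a linear system of any size $m$,
$$A(y)x(y)=b,\qquad A(y)=A_0+yA_1,\qquad y\in[-1,1],$$
that satisfies the following condition.

**Assumption 1.** The matrices $A_0,A_1$ are real and symmetric, $A_0$ is positive definite, and $0\preceq A_1\preceq(1-r)A_0$.

Finite element discretizations of the elliptic problem in [11] have this form. The assumption gives $rA_0\preceq A(y)\preceq(2-r)A_0$.

As in [15, 11], take an $A_0$-orthonormal basis with $A_1v_j=\lambda_jA_0v_j$, and put $\beta_j=v_j^Tb$. Then $0\le\lambda_j\le1-r$ and
$$x(y)=\sum_{j=1}^m\frac{\beta_j}{1+\lambda_jy}\,v_j,\qquad b^Tx(y)=\sum_{j=1}^m\frac{\beta_j^2}{1+\lambda_jy}.\tag{1}$$

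We write $\|z\|_B^2=z^TBz$. For functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(-1,1)$ and $C([-1,1])$. The real polynomials of degree at most $n$ are denoted by $\mathcal P^n$. Throughout, $k\ge1$.

## 3 Review of subspace methods

### 3.1 Subspace solutions

For a subspace $V\subset\mathbb R^m$, the Galerkin solution $x_V(y)$ is the $A(y)$-orthogonal projection of $x(y)$ to $V$. Define the projection error and the energy error by
$$e_V(y)=\min_{v\in V}\|x(y)-v\|_{A_0},\qquad E_V(y)=\|x(y)-x_V(y)\|_{A(y)}.$$
The bounds on $A(y)$ give
$$\sqrt r\,e_V\le\sqrt r\,\|x-x_V\|_{A_0}\le E_V\le\sqrt{2-r}\,e_V.\tag{2}$$
Our benchmarks are the Kolmogorov width and its mean-square version for the given problem:
$$d_k=\min_{\dim V\le k}\|e_V\|_\infty,\qquad \delta_k=\min_{\dim V\le k}\|e_V\|_2\le\sqrt2\,d_k.$$

### 3.2 Proper orthogonal decomposition

Let $Y=\{y_i\}_{i=1}^N\subset[-1,1]$ be distinct points with weights $w_i\ge0$. Consider the matrix with columns $\sqrt{w_i}\,x(y_i)$, and let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values in the $A_0$-inner product, extended by zeros. The POD space $V_k$ is spanned by the left singular vectors of the nonzero values among $\sigma_1,\dots,\sigma_k$. Ties may be broken in any way. It satisfies
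$$\sum_iw_ie_{V_k}(y_i)^2=\min_{\dim V\le k}\sum_iw_ie_V(y_i)^2=\sum_{j>k}\sigma_j^2,\qquad \sqrt{w_i}\,e_{V_k}(y_i)\le\sigma_{k+1},\tag{3}$$
see [12]. If at most $k$ weights are positive, then $V_k$ is the Lagrange space spanned by the corresponding snapshots.

### 3.3 Earlier estimates

Suppose that the rule $(y_i,w_i)$ integrates constants exactly and squares from $\mathcal P^n$ with relative error at most $e<1$. Then [11, Theorem 5.2] gives
$$\kappa^{-1}\|x-x_{V_k}\|\le\sqrt2\,\|x-\Pi_nx\|+\sigma_{k+1}\sqrt{\frac{2n+2}{1-e}}$$
in $L^2(-1,1;\mathbb R^m_{A_0})$, where $\Pi_nx$ is a polynomial approximation of $x$. The uniform bound in [11, Lemma 3.2] contains an interpolation error and the Lebesgue constant instead.

Logarithmically spaced snapshots give exponential convergence [15]. Lagrange spaces are rational Krylov spaces, and point sets with optimal worst-case rates are known in that setting [3, 13, 16]. These rates are uniform over a spectral interval. They do not compare the error with $d_k$ or $\delta_k$, which can be much smaller.

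Greedy and other subset selection methods do admit comparisons with the widths [4, 17], but their snapshots depend on the problem. So do the optimized snapshot locations of [14] and the column samples of [7], which preserve the projection errors of all $k$-dimensional subspaces. The greedy training sets of [6] depend on the target tolerance. Quadrature nodes are used as POD snapshots in [21]. For evolution problems, [9] bounds pointwise POD errors by fractional powers of the discarded energy.

## 4 Sampling rational functions with unknown poles

For $n\ge1$, let $\mathcal K_n$ be the set of functions
$$F(y)=\frac{P(y)}{\prod_{j=1}^n(1+\lambda_jy)},\qquad P\in\mathcal P^n,\quad\lambda_j\in[0,1-r],$$
that are nonnegative on $[-1,1]$. The numbers $\lambda_j$ may depend on $F$. The poles of $F$, with multiplicity, are among the points $-1/\lambda_j$, where $-1/0=\infty$. Note that $\mathcal K_n\subset\mathcal K_{n+1}$.

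### 4.1 The snapshot density

The map $y=\tanh(t+iv)$ takes the strip $0<v<\pi$ conformally onto the complement of $[-1,1]$ in the Riemann sphere. Write $\lambda=\tanh a$, so that $\lambda\in[0,1-r]$ means $a\in[0,\ell]$. The function $e^{t+a+iv}$ maps the strip to the upper half-plane and sends the point corresponding to $-1/\lambda$ to $i$. Hence the Green function with pole $-1/\lambda$, and its maximum over $\lambda$, are
$$G_\lambda=\operatorname{artanh}\frac{\sin v}{\cosh(t+a)},\qquad G_*=\operatorname{artanh}\frac{\sin v}{\cosh\phi(t)},$$
where $\phi(t)=\operatorname{dist}(t,[-\ell,0])$. We extend both by zero to $[-1,1]$.

For real $y=\tanh t$, the harmonic measure seen from $-1/\lambda$ has the density
$$\omega_\lambda(y)=\frac{\sqrt{1-\lambda^2}}{\pi(1+\lambda y)\sqrt{1-y^2}},\qquad \omega_\lambda(y)\,dy=\frac{dt}{\pi\cosh(t+a)}.$$
Put $\omega_*=\max_{\lambda\in[0,1-r]}\omega_\lambda$ and $\tau(y)=\int_{-1}^y\omega_*$. Then $\omega_*\,dy=dt/(\pi\cosh\phi(t))$, and
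$$\pi\tau(y)=\frac\pi2+\begin{cases}\arcsin\dfrac{y+1-r}{1+(1-r)y},&-1\le y\le r-1,\\[2mm] \ell+\operatorname{artanh}y,&r-1\le y\le0,\\ \ell+\arcsin y,&0\le y\le1.\end{cases}$$
In particular, $\tau(1)=\theta$. Since $\cosh t\le\kappa\cosh\phi(t)$, we also have
$$\omega_*\le\kappa\,\omega_0,\qquad \tanh G_*\le\kappa\tanh G_0.\tag{4}$$

### 4.2 Pointwise estimates

The next lemma follows from the Bernstein–Walsh inequality and the rational Bernstein–Szegő inequality of [5]. We include a proof by comparison of Green functions, in the manner of [2].

**Lemma 4.1.** Let $F\in\mathcal K_n$ attain its maximum $M$ over $[-1,1]$ at $y_0$. Then

(i) $|F|\le Me^{nG_*}$ wherever $G_*$ is finite;

(ii) $F(y)\ge M\cos^2\big(\frac{\pi n}{2}|\tau(y)-\tau(y_0)|\big)$ whenever $n|\tau(y)-\tau(y_0)|\le1$;

(iii) $M\le2\kappa^2n^2\int_{-1}^1F$.

*Proof.* We may assume that $F$ is not constant. The function $f=2F/M-1$ maps $[-1,1]$ into itself. The difference $G_0\circ f-\sum_jG_{\lambda_j}$ is subharmonic away from $[-1,1]$ and the points $-1/\lambda_j$. It is bounded above near these points and tends to zero on $[-1,1]$. The maximum principle gives
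$$G_0\circ f\le nG_*.\tag{5}$$
Since $\max\{1,|z|\}\le e^{G_0(z)}$, this proves (i).

Let $y=\tanh t$ satisfy $|f(y)|<1$. Evaluate (5) at $\tanh(t+iv)$, divide by $v$, and let $v\downarrow0$. The normal derivative of $G_0$ at $\xi\in(-1,1)$ is $(1-\xi^2)^{-1/2}$, so
$$\frac{|f'(y)|}{\sqrt{1-f(y)^2}}\le\pi n\,\omega_*(y).$$
This holds at all but finitely many points. Integrating from $y_0$ gives $\arccos f(y)\le\pi n|\tau(y)-\tau(y_0)|$. Now (ii) follows from $F=M\cos^2(\frac12\arccos f)$.

Since $\theta\ge1$, there is an interval $J\subset[-1,1]$ with endpoint $y_0$ and $\int_J\omega_*=1/(2n)$. By (ii), $F\ge M/2$ on $J$. By (4), $\int_J\omega_0\ge1/(2\kappa n)$, and therefore
$$|J|\ge1-\cos\frac{\pi}{2\kappa n}\ge(\kappa n)^{-2}.$$
This proves (iii). ∎

### 4.3 Quadrature

We use conformally transplanted Gauss rules, following the idea of Hale and Trefethen [10]. For $\gamma>0$ and $\varrho>1$, put
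$$\Omega_\gamma=\{G_*<\gamma\},\qquad B_\varrho=\{G_0<\log\varrho\}.$$
The set $B_\varrho$ is the Bernstein ellipse. Call a conformal map $g$ from $B_\varrho$ into $\Omega_\gamma$ *admissible* if it maps $[-1,1]$ increasingly onto itself. Let $(s_i,w_i)$ be the $N$-point Gauss rule for the weight $g'$ on $[-1,1]$, and set $y_i=g(s_i)$. The weights are positive and sum to $2$.

**Lemma 4.2.** For an admissible $g$ and every $F\in\mathcal K_n$,
$$\Big|\sum_iw_iF(y_i)-\int_{-1}^1F\Big|\le16\kappa^2n^2\frac{\varrho}{\varrho-1}\,e^{n\gamma}\varrho^{-2N}\int_{-1}^1F.$$

*Proof.* By Lemma 4.1(i), $F\circ g$ is analytic in $B_\varrho$ and bounded there by $Me^{n\gamma}$. By Lemma A.1, its uniform distance on $[-1,1]$ from $\mathcal P^{2N-1}$ is at most $2Me^{n\gamma}\varrho^{1-2N}/(\varrho-1)$. We have $\int F=\int(F\circ g)g'$, and the Gauss rule is exact on $\mathcal P^{2N-1}$. Thus the quadrature error is at most four times this distance. Apply Lemma 4.1(iii). ∎

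**Lemma 4.3.** For every $\gamma>0$ there is an admissible map with
$$\log\varrho\ge\frac{\gamma^2}{\theta\sinh\gamma}.$$

*Proof.* In the strip, the complement of $\Omega_\gamma$ is the compact convex set $\{\sin v\ge\tanh\gamma\cosh\phi(t)\}$. Hence $\Omega_\gamma$ is a bounded Jordan domain that contains $[-1,1]$ and is symmetric about the real axis.

Both $\Omega_\gamma$ and $B_\varrho$ have Riemann maps to the unit disc that are real and increasing on the real axis and send $[-1,1]$ to an interval $[-\alpha,\alpha]$. For the ellipse, $\alpha$ takes every value in $(0,1)$ as $\varrho$ varies. Matching the two values gives an admissible $g$ from some $B_\varrho$ onto $\Omega_\gamma$.

The ring $\Omega_\gamma\setminus[-1,1]$ is then conformally equivalent to $\{1<|\zeta|<\varrho\}$. The function $G_*/\gamma$ is locally Lipschitz in the ring and has boundary values $0$ and $1$. By Dirichlet's principle,
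$$\frac{2\pi}{\log\varrho}\le\gamma^{-2}\iint_{0<G_*<\gamma}|\nabla G_*|^2.$$

We compute the integral in the strip. Each of the parts $t>0$ and $t<-\ell$ contributes half of $\iint_{0<G_0<\gamma}|\nabla G_0|^2=2\pi\gamma$. For $-\ell<t<0$ we have $G_*=\operatorname{artanh}\sin v$, so $|\partial_vG_*|=\cosh G_*$. This part consists of two rectangles, each contributing $\ell\int_0^\gamma\cosh u\,du$. The total is
$$2\pi\gamma+2\ell\sinh\gamma\le2\pi\theta\sinh\gamma.\qquad∎$$

**Theorem 4.1.** Let $0<\varepsilon\le1$ and $N\ge(1+\varepsilon)\theta(k+1)$. There are $N$ points in $(-1,1)$ and positive weights, depending only on $r,\varepsilon,N$, such that
$$\Big|\sum_iw_iF(y_i)-\int_{-1}^1F\Big|\le\eta\int_{-1}^1F\qquad\text{for all }F\in\mathcal K_{2k+2},$$
where
$$\eta=150\,\theta\kappa^2(k+1)^2\varepsilon^{-1/2}\exp\big(-\varepsilon^{3/2}(k+1)\big).\tag{6}$$

*Proof.* Take $\gamma=\sqrt\varepsilon$ in Lemma 4.3. Since $\gamma/\sinh\gamma\ge1-\varepsilon/6$,
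$$N\log\varrho\ge(k+1)\gamma(1+\varepsilon)(1-\varepsilon/6)\ge(k+1)\gamma(1+2\varepsilon/3).$$
Moreover, $\varrho/(\varrho-1)\le1+1/\log\varrho\le2.2\,\theta/\sqrt\varepsilon$. Insert these bounds in Lemma 4.2 with $n=2k+2$. ∎

## 5 Error analysis

### 5.1 Rational structure of the error

The following lemma connects Section 4 to the model problem. The degrees in it depend on the dimension of the subspace and not on $m$.

**Lemma 5.1.** Consider any model problem and any subspace with $\dim V\le k$.

(i) The function $e_V^2$ is a finite sum of elements of $\mathcal K_{2k+2}$.

(ii) For each $y_0\in[-1,1]$ there is $F\in\mathcal K_{2k+1}$ with $F\le E_V^2$ on $[-1,1]$ and $F(y_0)=E_V(y_0)^2$.

*Proof.* (i) Use coordinates in the basis $\{v_j\}$, and let $Q$ be an orthonormal basis matrix of $V$. We may assume $V\ne\mathbb R^m$. The Gram determinant formula for a distance and the Cauchy–Binet formula give
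$$e_V(y)^2=\det\big([Q\ \ x(y)]^T[Q\ \ x(y)]\big)=\sum_{|J|=\dim V+1}\big(\det[Q\ \ x(y)]_J\big)^2,$$
where $J$ runs over sets of rows. Expand each minor along its last column. By (1), it is a linear combination of at most $k+1$ functions $(1+\lambda_jy)^{-1}$. Its square belongs to $\mathcal K_{2k+2}$.

(ii) Put $U=V+\operatorname{span}\{x(y_0)\}$ and $F(y)=\|x_U(y)-x_V(y)\|_{A(y)}^2$. Galerkin orthogonality gives
$$E_V^2=E_U^2+F,\qquad F=b^Tx_U-b^Tx_V.$$
As $E_U(y_0)=0$, the first identity gives both stated relations. The projected systems on $U$ and $V$ satisfy Assumption 1 and have sizes at most $k+1$ and $k$. By (1), the nonnegative function $F$ is a linear combination of at most $2k+1$ functions $(1+\lambda y)^{-1}$ with $\lambda\in[0,1-r]$. Hence $F\in\mathcal K_{2k+1}$. ∎

Applying Lemma 4.1(iii) to each term in (i) gives
$$\|e_V\|_\infty\le\sqrt8\,\kappa(k+1)\|e_V\|_2\qquad(\dim V\le k).\tag{7}$$

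### 5.2 Uniform error estimates

We measure the spacing of a point set by
$$h=\max_{y\in[-1,1]}\min_i|\tau(y)-\tau(y_i)|.$$
The explicit points
$$y_i=\tau^{-1}\Big(\frac{(i-\frac12)\theta}{N}\Big),\qquad i=1,\dots,N,\tag{8}$$
have $h=\theta/(2N)$. The secant factor below is familiar from polynomial meshes [8].

**Theorem 5.1.** Suppose that $(2k+1)h<1$, and put $S=1/\cos\big(\pi(k+\frac12)h\big)$. For every model problem and every subspace with $\dim V\le k$,
$$\|E_V\|_\infty\le S\max_iE_V(y_i).\tag{9}$$
For the points (8), the hypothesis is $N>\theta(k+\frac12)$.

*Proof.* Let $E_V$ attain its maximum at $y_0$, and take $F$ from Lemma 5.1(ii). Then $F$ also attains its maximum at $y_0$. Choose $y_i$ with $|\tau(y_i)-\tau(y_0)|\le h$. Lemma 4.1(ii) gives
$$E_V(y_i)^2\ge F(y_i)\ge S^{-2}F(y_0)=S^{-2}\|E_V\|_\infty^2.\qquad∎$$

**Corollary 5.1.** Under the same hypothesis, POD with unit weights satisfies
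$$\max_{y\in[-1,1]}\|x(y)-x_{V_k}(y)\|_{A_0}\le\kappa S\,\sigma_{k+1}\le\kappa S\sqrt N\,d_k.$$
The same bounds hold for the Galerkin solution from the span of all $N$ snapshots.

*Proof.* The first inequality follows from (2), (9) and (3). For the second, insert a subspace attaining $d_k$ in (3) to get $\sigma_{k+1}^2\le Nd_k^2$. The span of all snapshots contains $V_k$, so its energy error is no larger. ∎

For the points (8), we have $S\le\sqrt2$ when $N\ge\theta(2k+1)$, and $S\le N$ when $N\ge\theta(k+\frac12)+1$.

**Remark 1.** Theorem 5.1 also applies to the greedy method. While the reduced space has dimension at most $k$, maximizing $E_V$ over the training set finds at least the fraction $1/S$ of its maximum over $[-1,1]$. The training set does not depend on the tolerance or on $m$.

### 5.3 Mean-square error estimates

**Theorem 5.2.** Let $0<\varepsilon\le1$ and $N\ge(1+\varepsilon)\theta(k+1)$. Use the points and weights of Theorem 4.1, and suppose that $\eta<1$ in (6). Then every model problem satisfies
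$$(1-\eta)\,\delta_k^2\le(1-\eta)\,\|e_{V_k}\|_2^2\le\sum_{j>k}\sigma_j^2\le(1+\eta)\,\delta_k^2.$$

*Proof.* By Lemma 5.1(i) and Theorem 4.1, every subspace with $\dim V\le k$ satisfies
$$(1-\eta)\|e_V\|_2^2\le\sum_iw_ie_V(y_i)^2\le(1+\eta)\|e_V\|_2^2.$$
Apply the left inequality to $V_k$ and the right one to a subspace attaining $\delta_k$. Then use (3). ∎

By (2), the Galerkin error in the $A_0$-norm exceeds the projection error by at most the factor $\kappa$.

### 5.4 Lower bounds

We first show that a local shortage of points forces a loss. The proof uses the fact that zeros of discrete orthogonal polynomials are separated by the nodes, which also underlies the constrained equilibrium problems of Rakhmanov [18].

**Lemma 5.2.** Let $Y\subset[-1,1]$ be finite, let $I\subset(-1,1)$ be an open interval, and let $\lambda\in[0,1-r]$. Put
$$D=\max\Big\{0,\ k\int_I\omega_\lambda-\#(Y\cap I)-1\Big\}.$$
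There is a model problem with $m=k+1$ and $\delta_k>0$ such that, for all weights $w_i\ge0$,
$$\|e_{V_k}\|_\infty\ge\frac r{40}\,e^{D^2/(13k)}\,d_k,\qquad \|e_{V_k}\|_2\ge\frac{r}{160\,\kappa(k+1)}\,e^{D^2/(13k)}\,\delta_k.$$

*Proof.* **Step 1: the problem.** Let $\lambda_0,\dots,\lambda_k\in(0,1-r)$ be distinct numbers close to $\lambda$, to be fixed in Step 4. Let $A_0$ be the identity matrix, and set
$$A_1=\operatorname{diag}(\lambda_j),\qquad b_j=\prod_{l\ne j}(\lambda_j-\lambda_l)^{-1},\qquad q(y)=\prod_{j=0}^k(1+\lambda_jy).$$
For $p\in\mathcal P^k$, define the polynomial $p^*(\mu)=\mu^kp(-1/\mu)$ and the vector $u(p)=(p^*(\lambda_j))_{j=0}^k$. The map $u$ is a linear bijection onto $\mathbb R^{k+1}$. Lagrange's formula reads
$$\frac{p^*(\mu)}{\prod_l(\mu-\lambda_l)}=\sum_j\frac{p^*(\lambda_j)\,b_j}{\mu-\lambda_j}.$$
At $\mu=-1/y$ it gives $u(p)^Tx(y)=p(y)/q(y)$. Thus, for $p\ne0$ and with $|\cdot|$ the Euclidean norm,
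$$e_{u(p)^\perp}(y)=\frac{|p(y)|}{q(y)\,|u(p)|}.\tag{10}$$
In particular, $\delta_k>0$.

**Step 2: the POD space.** We claim that $V_k\subset u(p)^\perp$ for a nonzero $p\in\mathcal P^k$ that has only real zeros, at most $\#(Y\cap I)+1$ of them in $I$.

If at most $k$ weights are positive, take $p=\prod_{w_i>0}(y-y_i)$.

Otherwise $\sum_iw_ix(y_i)x(y_i)^T$ is positive definite, and $V_k=u(p)^\perp$, where $u(p)$ is an eigenvector for its smallest eigenvalue $\sigma_{k+1}^2$. Put $z_j=-1/\lambda_j<-1$. Testing the eigenvalue equation with $u(\tilde p)$ gives
$$\sum_iw_i\frac{p(y_i)\tilde p(y_i)}{q(y_i)^2}=\sigma_{k+1}^2\sum_j\lambda_j^{2k}p(z_j)\tilde p(z_j)\qquad(\tilde p\in\mathcal P^k).$$
Choose $z$ with $\max_jz_j<z<-1$, and take $\tilde p=(y-z)\chi$ with $\chi\in\mathcal P^{k-1}$. We obtain $\int p\chi\,d\nu=0$, where $\nu$ has the masses
$$w_i(y_i-z)\,q(y_i)^{-2}\ \text{ at }y_i,\qquad \sigma_{k+1}^2\lambda_j^{2k}(z-z_j)\ \text{ at }z_j.$$
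This measure is positive and has more than $k$ atoms. Hence $p$ is its orthogonal polynomial of degree $k$, and the zeros of $p$ are real and simple.

An atom lies strictly between any two consecutive zeros $\xi,\xi'$. Indeed, otherwise $\chi=p/((y-\xi)(y-\xi'))$ would give $\int p\chi\,d\nu>0$. The atoms in $I$ belong to $Y$, which proves the claim.

**Step 3: the effect of the missing zeros.** Write each $p\in\mathcal P^k$ as
$$p(y)=(1+\lambda y)^kP(s(y)),\qquad s(y)=\frac{y+\lambda}{1+\lambda y},\qquad P\in\mathcal P^k.$$
If $\alpha$ is the coefficient of $s^k$ in $P$, then $p^*(\lambda)=(\lambda^2-1)^k\alpha$. Put $K=2^k(1-\lambda^2)^k$ and $\rho=e^{-D^2/(13k)}$. We show that the polynomial of Step 2 satisfies
$$|p^*(\lambda)|\le K\rho\,\|P\|_\infty.\tag{11}$$

We may assume $\alpha\ne0$. Then $P$ has $k$ real zeros $\xi_j$. Consider
$$H(\zeta)=\frac{(2\zeta)^k}{\alpha}P\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\prod_{j=1}^k(\zeta^2-2\xi_j\zeta+1).$$
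The map $s$ is a translation in the variable $t$, and $\int_{s(I)}\omega_0=\int_I\omega_\lambda$. So the open arc $\arccos s(I)\subset(0,\pi)$ has length $\pi\int_I\omega_\lambda$. It contains the argument of one zero of $H$ for each $\xi_j\in s(I)$, and no others. This count falls short of $k\int_I\omega_\lambda$ by at least $D$ if $D>0$. For every $D\ge0$, Lemma A.2 therefore gives
$$\log\frac{2^k\|P\|_\infty}{|\alpha|}=\log\max_{|\zeta|=1}|H(\zeta)|\ge\frac{\pi^2D^2}{128k}\ge\frac{D^2}{13k},$$
which is (11).

**Step 4: comparison.** Since $\mathcal P^k$ is finite dimensional, we can fix the $\lambda_j$ so close to $\lambda$ that
$$|p^*(\lambda_j)-p^*(\lambda)|\le\tfrac14K\rho\|P\|_\infty\quad\text{for all }p\in\mathcal P^k,\qquad \tfrac12\le\frac{q(y)}{(1+\lambda y)^{k+1}}\le2\quad\text{on }[-1,1].$$
This choice does not involve the weights. It gives $\frac14\|P\|_\infty\le\|p/q\|_\infty\le\frac2r\|P\|_\infty$ for every $p$.

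For the polynomial of Step 2, (11) gives $|u(p)|\le\frac54K\rho\sqrt{k+1}\,\|P\|_\infty$. For the Chebyshev polynomial $P=T_k$ we have $|p^*(\lambda)|=K/2$, so $|u(p)|\ge\frac14K\sqrt{k+1}$. By (10),
$$\|e_{V_k}\|_\infty\ge\frac1{5K\rho\sqrt{k+1}},\qquad d_k\le\frac8{rK\sqrt{k+1}}.$$
This proves the first inequality. The second follows from (7) and $\delta_k\le\sqrt2\,d_k$. ∎

**Theorem 5.3.** Let $0<\varepsilon<1$, and let $Y$ be any set of $N\le(1-\varepsilon)\theta k$ points. There is a model problem with $m=k+1$ and $\delta_k>0$ such that, for all weights $w_i\ge0$,
$$\|e_{V_k}\|_\infty\ge\frac r{50}\,e^{\varepsilon^3k/150}\,d_k,\qquad \|e_{V_k}\|_2\ge\frac r{200\,\kappa(k+1)}\,e^{\varepsilon^3k/150}\,\delta_k.$$

*Proof.* In the variable $t$, take the two half-lines $(-\infty,-\ell)$ and $(0,\infty)$, and split $(-\ell,0)$ into $\lceil\ell/\sqrt\varepsilon\rceil$ equal open intervals. There are at most $\ell/\sqrt\varepsilon+3\le\pi\theta/\sqrt\varepsilon$ intervals $I$ in total.

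Assign $\lambda(I)=1-r$ to the left half-line and $\lambda(I)=0$ to the right one. To a bounded interval with midpoint $-a$, assign $\lambda(I)=\tanh a$. Each half-line has $\omega_{\lambda(I)}$-mass $\frac12$. The bounded intervals have length at most $\sqrt\varepsilon$, and $1/\cosh t\ge1-t^2/2$. Hence
$$\sum_I\int_I\omega_{\lambda(I)}\ge1+\frac\ell\pi\Big(1-\frac\varepsilon{24}\Big)\ge\theta\Big(1-\frac\varepsilon{24}\Big).$$
The deficits $k\int_I\omega_{\lambda(I)}-\#(Y\cap I)$ thus sum to at least $\frac{23}{24}\varepsilon\theta k$. One of them is at least $\Delta=0.3\,\varepsilon^{3/2}k$. For this interval $D^2\ge\Delta^2-2\Delta$, so
$$\frac{D^2}{13k}\ge\frac{\varepsilon^3k}{150}-0.05.$$
Lemma 5.2 completes the proof. ∎

Zero weights are allowed, so the theorem also covers every Lagrange space spanned by $k$ of the snapshots. Together with the proof of Corollary 5.1, it shows that below the threshold (9) can hold only with an exponentially large constant.

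**Remark 2.** These examples occur as diffusion problems. Let $a_0(v,z)=\int\nabla v\cdot\nabla z$, and take $a_0$-normalized finite element functions $\varphi_0,\dots,\varphi_k$ with disjoint supports. Let the diffusion coefficient be $1+\lambda_jy$ on the support of $\varphi_j$ and $1$ elsewhere. For the load $\sum_jb_ja_0(\varphi_j,\cdot)$, the solution is $\sum_jb_j\varphi_j/(1+\lambda_jy)$.

### 5.5 The threshold for optimal, Gaussian and equidistant points

For given points and weights, let $R_k$ be the supremum of $\|e_{V_k}\|_2/\delta_k$ over all model problems with $\delta_k>0$.

**Corollary 5.2.** Fix $r$, and let $k\to\infty$ with $N/k\to\vartheta\in(0,\infty)$. The following statements hold for large $k$, with constants $c>0$ independent of $k$.

(i) If $\vartheta>\theta$, suitable points and weights give $R_k\le1+e^{-ck}$. If $\vartheta<\theta$, all points and weights give $R_k\ge e^{ck}$.

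(ii) The points (8) with $N=\lceil\theta(k+\frac12)\rceil+1$ and unit weights give $R_k\le4\kappa^2(k+1)N^{3/2}$. Conversely, if $\vartheta=\theta$ and $\log R_k=o(k)$, the empirical distribution of the points converges weakly to $\theta^{-1}\omega_*\,dy$.

(iii) The Gauss–Legendre rule gives $R_k\le1+e^{-ck}$ if $\vartheta>\kappa$. If $\vartheta<\kappa$, its points give $R_k\ge e^{ck}$ for all weights.

(iv) Equidistant points give $R_k\ge e^{ck}$ for every $\vartheta$ and all weights.

*Proof.* Part (i) follows from Theorems 5.2 and 5.3. The first claim of (ii) follows from Corollary 5.1, the bound $S\le N$, and the inequality $d_k\le\sqrt8\,\kappa(k+1)\delta_k$ given by (7).

For the first claim of (iii), (4) shows that the identity map is admissible with $\gamma=\operatorname{artanh}(\kappa\tanh\log\varrho)$ when $\varrho$ is close to $1$. As $\varrho\downarrow1$, $\gamma/\log\varrho\to\kappa$. Fix $\varrho$ with $\gamma<\vartheta\log\varrho$. The relative error in Lemma 4.2 with $n=2k+2$ then decays exponentially, and the proof of Theorem 5.2 applies.

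For the remaining claims, give each point the mass $1/k$, and suppose that these measures converge weakly to $\mu$. If $\mu(\bar I)\ge\int_I\omega_\lambda$ for all $I$ and $\lambda$, then $\mu\ge\omega_*\,dy$ by Lebesgue's differentiation theorem. Otherwise some $I$ and $\lambda$ give $D\ge c'k$ for large $k$, with $c'>0$, and Lemma 5.2 yields $R_k\ge e^{ck}$. So exponential loss is avoided only if $\mu\ge\omega_*\,dy$.

In (ii), every subsequential limit has mass $\theta$ and must therefore equal $\omega_*\,dy$. For Gauss–Legendre points, $\mu=\vartheta\omega_0\,dy$, while $\omega_*/\omega_0\to\kappa$ as $y\to-1$. For equidistant points, $\mu=\frac\vartheta2\,dy$, while $\omega_*$ is unbounded. ∎

## 6 Conclusions

For one-parameter problems satisfying Assumption 1, rank-$k$ POD needs $(\theta+o(1))k$ a priori snapshots to be asymptotically optimal on every problem. Above this threshold, suitable points make the discarded singular values reliable measures of the error between the snapshots. Below it, the ratio to the optimal error can be exponentially large. At the threshold, the limiting point distribution is unique. It has arcsine-type ends and a middle part that is uniform in $\log\frac{1+y}{1-y}$.

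The lower bound concerns the error relative to the optimum, in exact arithmetic. Its examples have tightly clustered eigenvalues, and their absolute errors can be very small. It covers POD spaces and spaces spanned by $k$ snapshots, but not other ways of processing the snapshots. We have not determined the smallest oversampling for the untruncated Lagrange space, the second-order term in the snapshot count, or the threshold for several parameters.

## Appendix A. Two classical results on polynomials

**Lemma A.1** (Bernstein; see [20, Theorem 8.2]). Let $f$ be analytic in $B_\varrho$, real on $[-1,1]$, and bounded by $M$ in $B_\varrho$. Then
$$\min_{p\in\mathcal P^n}\|f-p\|_\infty\le\frac{2M\varrho^{-n}}{\varrho-1}.$$

**Lemma A.2** (Erdős–Turán, with the constant of [19, Theorem 2]). Let $H$ be a monic polynomial of degree $n$ with $|H(0)|=1$. For an arc $J$ of the unit circle, let $Z(J)$ be the number of zeros of $H$, with multiplicity, whose arguments lie in $J$. Then
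$$\Big|Z(J)-\frac{n|J|}{2\pi}\Big|\le\frac8\pi\Big(n\log\max_{|\zeta|=1}|H(\zeta)|\Big)^{1/2}.$$
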